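# The Cost of Tracking a Slowly Varying Markov Channel with Partially Informed Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible utility region of a network of partially informed nodes is known when the network state is i.i.d., and overhearing plays no role in it. We study a finite, uncontrolled, irreducible Markov state whose jump probabilities are proportional to a small parameter $\varepsilon$. The nodes cooperate, have private signals, and communicate only through their actions. We consider weighted utilities with a unique best action profile in each state.

For any number of nodes and a generic finite observation structure, the best long-term utility falls short of the full-information utility by $(C+o(1))\,\varepsilon\ln(1/\varepsilon)$. The constant $C$ is single-letter: it is the cost of the cheapest way for the nodes to wake each other after a jump. The lower bound holds for every observation structure.

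We also prove a dichotomy, assuming that each node overhears one noisy bit of every other action and that the states are jointly identifiable. The loss is $\Theta(\sqrt\varepsilon)$ if some jump changes the best profile without being felt by any single node, and $O(\varepsilon\ln(1/\varepsilon))$ otherwise. In a forwarding example, a power level that is optimal in no state divides $C$ by about 20.

## 1 Introduction

In a wireless ad hoc network, the best transmit power of a node depends on links that it does not measure. Berri, Lasaulce and Radjef [1] modeled this situation as a repeated game with a state, private channel signals and noisy overhearing. Building on [2], they described the feasible utility region for an i.i.d. state. Each node then applies a decision function to its current channel signal, and what it overhears is irrelevant. They list the removal of the i.i.d. assumption as an open direction.

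Once the channel has memory, an action is also a message. The problem becomes a decentralized partially observable control problem, a class that is NEXP-complete already for finite horizons [3]. Several lines of work treat neighboring settings. Some rely on information shared by all controllers [4], [5], or assume that actions do not affect later observations [6]. The single-letter results on signaling through actions in [7], [8] concern i.i.d. states that one node sees in advance. Decentralized change detection [9], [10] gives the sensors dedicated links to a fusion center.

The closest result is due to Khasminskii and Zeitouni [11]. They found the exact $\varepsilon\ln(1/\varepsilon)$ error probability of one passive observer of a slow Markov chain. We know of no counterpart for several nodes whose messages must be paid for in utility. This paper provides one.

▶ For weighted utilities with a unique best profile in each state, we prove a single-letter lower bound on the loss caused by partial information. It holds for every finite observation structure and all strategies.

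▶ We construct deterministic finite-state strategies that attain this bound to first order as $\varepsilon\to0$, under conditions that hold generically, even with binary signals.

▶ Assuming a unique best profile, one overheard bit per node and joint identifiability, we determine when the loss has the larger order $\sqrt\varepsilon$. Decentralization alone can cause this change of order.

Several ingredients are borrowed. The change of measure in the converse follows Lorden [12] and Lai [13]. Divergence per unit cost appears in [14], [15]. An ordering of the nodes followed by a linear program appears in accumulative broadcast [16], [17]. The tradeoff behind $\sqrt\varepsilon$ is familiar from switching bandits [18].

Sec. 2 gives the model and Sec. 3 the optimization problem. Sec. 4 states the theorems, Sec. 5 describes the strategy, Sec. 6 evaluates an example, and Sec. 7 concludes. Proofs are in the appendices.

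## 2 System model

There are $N\ge1$ nodes. Node $i$ has a finite action set $\mathcal A_i$ with at least two elements, a finite signal set $\mathcal Y_i$, and a utility $u_i(x,a)$. Here $a=(a_1,\dots,a_N)$, and $x$ is the *network state*, which lies in a finite set $\mathcal X$.

The state is a Markov chain unaffected by actions and signals. It moves from $x$ to $x'\ne x$ with probability $\varepsilon q(x,x')$. The rates $q$ are fixed and irreducible, and the chain starts from its stationary law $\pi$, which does not depend on $\varepsilon$. A pair $(x,x')$ with $q(x,x')>0$ is a *jump*. We say that a jump occurs at stage $t$ if $x(t)\neq x(t-1)$.

At the end of stage $t$, a signal profile $y(t)$ is drawn from a law $\Gamma(x(t),a(t))$. Node $i$ sees only $y_i(t)$, whose law is denoted by $\Gamma_i(x(t),a(t))$. Signals may be correlated across nodes, and zero probabilities are allowed.

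**Remark 1.** Fast fading is included. Suppose that $x$ sets the law of i.i.d. channel gains, on which Node $i$ receives a signal $s_i$ before acting, as in [1]. Take the decision function $s_i\mapsto a_i$ as the action, add $s_i$ to the signal, and average the utility over the gains. This gives a model of the above form.

**Remark 2.** One may draw $y(t)$ from $\Gamma(x(t+1),a(t))$ instead, so that a node measures the current state before acting. After shifting the time index of the chain, the two models differ only in the utilities at the jumps. Long-term utilities therefore differ by $O(\varepsilon)$, which affects none of our results.

## 3 Repeated game formulation of the problem

A *transmission strategy* $\sigma_i$ chooses $a_i(t)$ from $y_i(1),\dots,y_i(t-1)$ and from a common lottery that is independent of the states and the noise. As in [1], we describe the feasible utility region through weighted sums. Fix weights $\lambda$, put $w=\sum_i\lambda_iu_i$, and define

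$$
W_\lambda(\varepsilon)=\sup_\sigma\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,w(x(t),a(t)).
$$

The *loss* with respect to full information is

$$
R(\varepsilon)=\sum_x\pi(x)\max_a w(x,a)-W_\lambda(\varepsilon).
$$

Our strategies have finitely many internal states, so their average utilities converge. The results therefore also hold if the supremum is restricted to profiles whose long-term utilities exist.

The following assumption is made throughout.

**A1.** In each state $x$, the function $w(x,\cdot)$ has a unique maximizer $a^\star(x)$.

If distinct profiles give distinct utility vectors in each state, A1 excludes only finitely many hyperplanes of weights. We write

$$
\Delta(x,a)=w(x,a^\star(x))-w(x,a),\qquad \nu_i(x)=\Gamma_i(x,a^\star(x)),\qquad L=\ln(1/\varepsilon).
$$

The smallest positive value and the largest value of $\Delta$ are $\Delta_{\min}$ and $\Delta_{\max}$. Node $i$ *feels* the jump $(x,x')$ if $\Gamma_i(x',a^\star(x))\ne\nu_i(x)$.

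Each theorem says which of the following further conditions it uses.

**A2 (one overheard bit).** There are surjections $\beta_j:\mathcal A_j\to\{0,1\}$ with the following property. If $a_i=a_i'$ and $\beta_j(a_j)\neq\beta_j(a'_j)$ for some $j\ne i$, then $\Gamma_i(x,a)\ne\Gamma_i(x',a')$ for all $x,x'$.

**A3 (joint identifiability).** If $x\ne x'$, then $\Gamma(x,a)\ne\Gamma(x',a)$ for some $a$.

**A4 (wrong estimates are visible).** Let $\hat x_1,\dots,\hat x_N$ be states and let $a_i=a_i^\star(\hat x_i)$. If $\Gamma_i(x,a)=\nu_i(\hat x_i)$ for every $i$, then $\hat x_i=x$ for every $i$.

**A5 (a felt jump can be named).** If Node $i$ feels the jump $(x,x')$, then $\Gamma_i(x',a^\star(x))\neq\Gamma_i(x'',a^\star(x))$ for every other jump $(x,x'')$.

Applying A4 with equal estimates shows that it implies A3, and that every jump is then felt by some node.

**Remark 3 (generic structures).** A2–A5 all hold if $(x,a_{-i})\mapsto\Gamma_i(x,a)$ is injective for every $i$ and $a_i$. When $|\mathcal Y_i|\ge2$ for all $i$, injectivity fails only on finitely many proper affine subspaces of the set of kernels $\Gamma$. It thus holds on an open dense set of full measure.

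**Remark 4 (local channel knowledge).** Suppose that $x$ has one coordinate per node, that each jump changes one coordinate, and that $a^\star$ is injective. Let Node $i$ receive two independent signals. The law of the first is an injective function of its own coordinate, and the law of the second is an injective function of $a_{-i}$. Then A2 and A5 are immediate. For A4, the second signals force $a=a^\star(\hat x_i)$ for all $i$, so the estimates coincide. The first signals then force them to equal $x$.

## 4 Long-term utility region characterization

Fix a jump $(x,x')$ and put

$$
D_i(a)=\mathrm{KL}\big(\Gamma_i(x',a)\,\|\,\nu_i(x)\big)\in[0,\infty].
$$

This is the rate at which Node $i$ collects evidence that the network has left its former operating point. In the next definition, time and evidence are measured in units of $L$.

**Definition 1.** *A* cascade *for $(x,x')$ is a finite, possibly empty, sequence of segments $(a^1,\tau_1),\dots,(a^m,\tau_m)$, made of action profiles and positive durations, with the following property. Setting $a^{m+1}=a^\star(x')$, for every node $i$ and every $r\le m+1$,*

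$$
a_i^r\ne a_i^\star(x)\quad\Longrightarrow\quad\sum_{s<r}\tau_sD_i(a^s)\ge1. \tag{1}
$$

*Its cost is $\sum_r\tau_r\Delta(x',a^r)$. Let $C(x,x')$ be the infimum of the costs, or $\infty$ if there is no cascade, and let*

$$
C=\sum_{\text{jumps }(x,x')}\pi(x)\,q(x,x')\,C(x,x').
$$

In a cascade, a node keeps its old action until it has collected one unit of evidence. It is then awake, and may use any action to wake the others.

**Theorem 1.** *Assume A1.*

*(i) For every observation structure, $\displaystyle\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}\ge C$.*

*(ii) If A2, A4 and A5 hold, in particular for the generic structures of Remark 3, then $C<\infty$ and*

$$
W_\lambda(\varepsilon)=\sum_x\pi(x)\max_aw(x,a)-\big(C+o(1)\big)\,\varepsilon\ln\frac1\varepsilon .
$$

*Deterministic finite-state strategies, without a lottery, attain this expansion.*

(Proofs: Appendices A and B.)

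Call a jump $(x,x')$ *blind* if $a^\star(x')\ne a^\star(x)$ and no node feels it.

**Theorem 2.** *Assume A1, A2 and A3.*

*(i) If there is a blind jump, then $R(\varepsilon)=\Theta(\sqrt\varepsilon)$.*

*(ii) Otherwise $R(\varepsilon)=O(\varepsilon\ln(1/\varepsilon))$. This order is exact when $C>0$, in particular when all the laws $\Gamma_i(x,a)$ have full support and $a^\star$ is not constant.*

(Proof: Appendix C.)

**Comment 1 (computing the constant).** Suppose the divergences are finite. Choose a list $i_1,\dots,i_n$ of distinct nodes that contains every node whose optimal action changes. Let $\mathcal B_j$ be the set of profiles that agree with $a^\star(x)$ outside $\{i_1,\dots,i_{j-1}\}$. Consider the linear program

$$
\min_{\tau\ge0}\sum_{j\le n}\sum_{a\in\mathcal B_j}\tau_j(a)\Delta(x',a)
\quad\text{s.t.}\quad
\sum_{k\le j}\sum_{a\in\mathcal B_k}\tau_k(a)D_{i_j}(a)\ge1\quad(j\le n).
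$$

Then $C(x,x')$ is the least value of these programs. Indeed, each feasible point defines a cascade. Conversely, given a cascade, list the nodes in the order in which they first change action, and discard the segments from the last such change on. This gives a feasible point of no greater cost. Since there are at most $N$ constraints, $N$ segments suffice. The constant depends only on the marginals $\Gamma_i$.

**Comment 2 (one and two nodes).** Write $a^0=a^\star(x)$. For $N=1$ and a felt jump, $C(x,x')=\Delta(x',a^0)/D_1(a^0)$. If the action is a guess of the state and does not affect the signal, this is the formula of [11].

For $N=2$, suppose that $D_1(a^0)\ge D_2(a^0)$, that $D_1(a^0)>0$, and that $D_2$ is finite. No node can move before time $1/D_1(a^0)$. If Node 2 has to change its action, Node 1 then supplies the missing evidence at the lowest price:

$$
C(x,x')=\frac{\Delta(x',a^0)}{D_1(a^0)}+\Big(1-\frac{D_2(a^0)}{D_1(a^0)}\Big)\min_{a_1}\frac{\Delta(x',(a_1,a_2^0))}{D_2(a_1,a_2^0)}. \tag{2}
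$$

Otherwise only the first term remains.

**Comment 3 (the observation structure of [1]).** Let two nodes know their own gains exactly and overhear a Forward/Drop bit with error probability $p\in(0,1/2)$. Then A2 and A3 hold, and every jump is felt. Suppose that A1 holds and that some jump changes only the gains of Node 1 but changes $a_2^\star$. For this jump $D_2\le(1-2p)\ln\frac{1-p}p$, so $C>0$. Hence $R(\varepsilon)=\Theta(\varepsilon\ln(1/\varepsilon))$.

**Comment 4 (decentralization can change the order).** Take two states with different best profiles. Each of two nodes overhears the other as in Comment 3, and otherwise sees only a uniform bit. The two bits agree with probability $1/4$ in one state and $3/4$ in the other. By Theorem 2, the nodes lose $\Theta(\sqrt\varepsilon)$, whereas one controller seeing both bits loses $O(\varepsilon\ln(1/\varepsilon))$.

## 5 Proposed transmission strategy

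Each node keeps an estimate $\hat x_i$. It is *idle* when it simply plays $a_i^\star(\hat x_i)$ and is engaged in none of the procedures below. To *send a bit*, Node $j$ plays a fixed action with that value of $\beta_j$.

Time is divided into *frames* of $\ell$ stages. Each frame has $b=2+\lceil\log_2|\mathcal X|\rceil$ *slots* of equal even length. Let $\mathcal M_i$ be the finite set of laws $\Gamma_i(x,a)$. Choose $\gamma>0$ such that distinct elements of each $\mathcal M_i$ are more than $4\gamma$ apart in total variation.

In each slot, a node computes two empirical laws of its signals, one for the odd stages and one for the even stages. The slot *matches* $\mu$ if both are within $\gamma$ of $\mu$. It is *unbalanced* if they are more than $2\gamma$ apart. A frame matches $\mu$ if all its slots do, and is unbalanced if one of its slots is. A frame is *calm* for Node $i$ if the node is idle and the frame matches $\nu_i(\hat x_i)$.

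The strategy has three ingredients. The first two repair errors, and the third determines the first-order cost.

**1. The probe.**

**Lemma 1.** *Under A2 and A3 there is a deterministic strategy profile of fixed finite length, called the* probe*, with two properties. Let $\psi_i(x)$ be the law of the signals of Node $i$ when all nodes run the probe in the constant state $x$.*

*(a) For each $i$, the laws $\psi_i(x)$ are distinct.*

*(b) If Node $i$ runs the probe in a constant state while some other node keeps a constant action, the law of its signals differs from every $\psi_i(x')$.*

(Proof: Appendix B.)

In a *meeting*, a node repeats the probe as often as time allows. It then adopts the state $x$ for which $\psi_i(x)$ is closest to the empirical law of the repetitions.

**2. The repair cycle.** Fix integers $M>F\geq 1$. Frames are grouped into *cycles*, each made of three phases of $M$ frames.

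- *Watch.* At the end of this phase, a node *complains* if more than $F$ of the frames were not calm for it.
- *Call.* A complaining node drops any other activity and sends $0,1,0,1,\dots$, one bit per stage.
- *Meet.* A node drops any other activity and runs a meeting if it complained, or if more than $F$ frames of the call phase were unbalanced for it.

A node that neither complains nor meets is unaffected by the phases.

**3. The scripts.** Assume A2, A4 and A5, and fix $\eta>0$. Consider a jump $(x,x')$ and put $a^0=a^\star(x)$. Some node feels the jump, and so wakes in finite time. By A2, each other node receives evidence at a positive rate from at least one of the two bits that this node can send. Thus $C(x,x')<\infty$.

Choose a cascade of cost at most $C(x,x')+\eta$. We may assume that it has two further properties.

- *Its first segment is $(a^0,\tau_1)$, and $\tau_1D_{i_0}(a^0)\ge1$ for some node $i_0$, called the* initiator. If $a^\star(x')\ne a^0$, this follows from (1) after merging the initial segments. Otherwise such a segment is free.
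- *Every node ends with evidence at least 1.* To ensure this, append a long free segment of $a^\star(x')$. A node whose optimal action changes already has enough evidence. For any other node $j$, apply A4 in state $x'$, with $\hat x_j=x$ and all other estimates equal to $x'$. This gives $D_j(a^\star(x'))>0$.

Let $K$ be a large integer and let $\ell$ be the least multiple of $2b$ that is at least $L/K$. The *script* of the jump plays each $a^r$ for $n_r=\lceil(1+\eta)K\tau_r\rceil$ frames.

Two *announcement* frames are inserted after the first segment. In each of them, the initiator sends $0$, $1$ and the binary name of $x'$, one bit per slot, while the others play $a^0$. Let $S$ be the largest number of frames in a script.

Each node has one *pattern* for each jump.

- The initiator's pattern consists of $S$ frames matching $\nu_{i_0}(x)$, one arbitrary frame, and $n_1+1$ frames matching $\Gamma_{i_0}(x',a^0)$. Its entry point in the script is the start of the announcement.
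- For $j\ne i_0$, let $r_j$ be the first $r$ with $\sum_{s\le r}\tau_sD_j(a^s)\ge1$. The entry point of Node $j$ is the end of segment $r_j$ or the end of the announcement, whichever is later. Its pattern follows the script up to that point: each slot must match $\Gamma_j(x',a)$, where $a$ is the script profile of that slot.

By (1), the script prescribes $a_j^0$ to every node $j$ before its entry point.

An idle node stores its last $2S$ frames. Suppose that the stored frames end with its pattern for a jump $(\hat x_i,x')$, ties being broken in a fixed order. The node then plays its part of that script from its entry point to the end, and sets $\hat x_i=x'$. It erases the stored frames whenever it finishes a script or a meeting.

## 6 Numerical performance analysis

We evaluate the constant in a forwarding example. The link is bad or good, $x\in\{\mathrm B,\mathrm G\}$, and both rates equal 1. The source has power $p_1\in\{0,1,4\}$ and the relay has power $p_2\in\{0,1\}$. The utility is

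$$
w=\mathbf 1\{x=\mathrm G,\ p_1p_2>0\}-0.1\,(p_1+p_2),
$$

so that $a^\star(\mathrm B)=(0,0)$ and $a^\star(\mathrm G)=(1,1)$.

The source observes $x$ and an informative noisy copy of $p_2$. The relay sees only a carrier-sense bit, which equals 1 with probability $0.1$, $0.2$ or $0.9$ when $p_1=0$, $1$ or $4$. Remark 4 applies. Since $D_1(a^0)=\infty$, formula (2) reduces to the best ratio $\Delta/D_2$.

| Jump | Source power | $\Delta$ | $D_2$ | $\Delta/D_2$ |
|---|---|---|---|---|
| B → G | 1 | 0.9 | 0.0444 | 20.27 |
| B → G | 4 | 1.2 | 1.7578 | 0.68 |
| G → B | 0 | 0.1 | 0.0367 | 2.73 |
| G → B | 4 | 0.5 | 1.1457 | 0.44 |

Hence $C\approx0.56$. Without the level $p_1=4$, the full-information utility is unchanged but $C\approx11.5$. To first order, the source should send a burst at maximal power after every jump, even when the link has just become unusable.

## 7 Conclusion

For a slowly varying Markov state, a generic observation structure and a unique best profile per state, the best long-term utility has a single-letter first-order expansion. It is governed by the evidence that each node must collect for itself, and by the price at which awake nodes can supply that evidence.

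The results concern feasibility, and we do not claim that the strategies form an equilibrium. We give no rate for the $o(1)$ term. Controlled states such as batteries, and weights for which A1 fails, are not covered. When A4 or A5 fails, as may happen in Comment 3, the exact constant remains open.

## Appendix A: Proof of Theorem 1(i)

We bound $\rho_T=\frac1T\sum_{t\le T}\mathbb E\,\Delta(x(t),a(t))$ uniformly over deterministic profiles. Conditioning on the lottery extends the bound to all profiles.

Fix a stage $t$ and all states and signals up to $t$, and write $x=x(t)$. Consider the *window* of stages $t+1,\dots,t+n$. A node *departs* when it plays an action other than $a_i^\star(x)$. Let $p_t$ be the probability that some node departs in the window, given this past and given that the window contains no jump.

Let $B_i$ be the set of signal sequences of Node $i$ in the window on which its strategy departs within the window. Then

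$$
\nu_i(x)^{\otimes n}(B_i)\le p_t. \tag{3}
$$

To see this, draw $n$ independent signal profiles from $\Gamma(x,a^\star(x))$ and use them as the true signals until the first departure. If the sequence of Node $i$ lies in $B_i$, then either Node $i$ departs or another node has departed earlier.

Put $\kappa=(1-\varepsilon\max_z\sum_{z'}q(z,z'))^n$. Now fix $\eta\in(0,1)$ and $A>0$, and take $n=\lceil AL\rceil$, so that $\kappa\to1$.

**Step 1: early departures are unlikely.** Fix a jump $(x,x')$. Let $P$ be the law of the play given the past and given that the state is $x'$ throughout the window. Let $T_i$ be the first departure time of Node $i$, and define

$$
e_i(s)=\sum_{t<r<s}D_i(a(r)),\qquad E_i=\{T_i\le t+n,\ e_i(T_i)\le(1-\eta)L\}.
$$

Define another law $\tilde P$ as follows. At each stage $r$, draw $y_i$ from $\nu_i(x)$. Draw the other signals from $\Gamma(x',a(r))$ conditioned on $y_i$, or arbitrarily if this conditional law is undefined. Under $\tilde P$ the signals of Node $i$ are i.i.d., so (3) gives $\tilde P(E_i)\le p_t$.

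On $E_i$, all divergences before $T_i$ are finite. The log-likelihood ratio of $P$ to $\tilde P$ for the history before $T_i$ is therefore $e_i(T_i)+Z(T_i)$, where

$$
Z(s)=\sum_{\substack{t<r<s\\ D_i(a(r))<\infty}}\left[\ln\frac{\Gamma_i(x',a(r))(y_i(r))}{\nu_i(x)(y_i(r))}-D_i(a(r))\right].
$$

Under $P$, the process $Z$ is a martingale with uniformly bounded increments. By Kolmogorov's inequality, it exceeds $\eta L/2$ in the window with probability $O(n/L^2)=O(1/L)$. On the rest of $E_i$, the likelihood ratio is at most $e^{(1-\eta/2)L}$. Thus

$$
P(E_i)\le\varepsilon^{\eta/2-1}p_t+O(1/L). \tag{4}
$$

**Step 2: otherwise a cascade is paid for.** Suppose that no $E_i$ occurs. If $a^\star(x')$ is played at some stage of the window, give each earlier profile of the window the duration $1/((1-\eta)L)$. These segments satisfy (1), so the loss in the window is at least $(1-\eta)L\,C(x,x')$. If $a^\star(x')$ is never played, the loss is at least $n\Delta_{\min}$. In both cases it is at least $L\,c(x,x')$, where

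$$
c(x,x')=\min\{(1-\eta)C(x,x'),\ A\Delta_{\min}\}.
$$

**Step 3: summation.** A departure in a window without a jump costs at least $\Delta_{\min}$, and each stage lies in at most $n$ windows. Hence

$$
\sum_{t\le T-n}\mathbb E\,p_t\le\frac{nT\rho_T}{\kappa\Delta_{\min}}. \tag{5}
$$

The windows that begin with a jump and contain no other jump are disjoint. Given the past, the window is of this kind with new state $x'$ with probability at least $\kappa\varepsilon q(x,x')$. Put $\bar c=\sum\pi(x)q(x,x')c(x,x')$. Step 2 and (4) give

$$
T\rho_T\ge\kappa\varepsilon L\sum_{t\le T-n}\Big[\bar c\,\big(1-O(1/L)\big)-O(\varepsilon^{\eta/2-1})\,\mathbb E\,p_t\Big].
$$

Substituting (5), we obtain

$$
\big(1+O(\varepsilon^{\eta/2}L^2)\big)\rho_T\ge(1-n/T)\,(1-o(1))\,\bar c\,\varepsilon L,
$$

with error terms independent of $T$ and of the profile. Let $T\to\infty$, then $\varepsilon\to0$, and finally $A\to\infty$ and $\eta\to0$. ∎

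## Appendix B: Proofs of Lemma 1 and Theorem 1(ii)

**Proof of Lemma 1.** In the first two stages of the probe, all nodes send 0 and then 1. A node with a constant action has the wrong bit at one of these stages, so A2 gives (b).

Next, the nodes play every action profile once. By A3, the laws of the resulting joint sample in different states are at total variation distance at least some $g>0$.

Finally, all nodes simultaneously send their parts of this sample, repeating each bit a fixed number of times. By A2, the law of the signals of Node $i$ during such a repetition determines all the bits sent, given its own action. With enough repetitions, Node $i$ reconstructs the whole sample with error probability less than $g/3$. Its reconstruction then has different laws in different states, which proves (a). ∎

**Noise tables.** For each stage $t$ and each $(x,a)$, draw $Y_t(x,a)\sim\Gamma(x,a)$. These draws are independent of each other and of the state process. The true signal is $y(t)=Y_t(x(t),a(t))$.

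A frame is *typical* if, for all $i$, $x$ and $a$, the signals $Y_{t,i}(x,a)$ match $\Gamma_i(x,a)$ in each of its slots. A cycle is typical if all its frames are typical and if, for every constant state, a meeting of all nodes in that cycle would return that state to everyone. These events depend only on the tables. For fixed $\gamma$ and $M$, they fail with probability $e^{-\Omega(\ell)}$.

The choice of $\gamma$ gives two facts.

**(T1)** In a typical frame without a jump, a slot with state $x$ and constant profile $a$ is not unbalanced. It matches $\Gamma_i(x,a)$ and no other element of $\mathcal M_i$.

**(T2)** If some node complains in a typical cycle whose call and meet phases contain no jump, then all nodes meet and obtain the correct estimate.

For (T2), note that a non-complaining node has a constant action in each slot. By A2, its signal laws at odd and even stages differ during the call. All $M>F$ call frames are therefore unbalanced for it.

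**Choice of the constants.** Given $\eta$ and the cascades, choose $K$ such that $(m+4)\Delta_{\max}/K\le\eta$ for each of them. This fixes the scripts and $S$.

By construction, the divergences $\mathrm{KL}(\mu\|\nu_i(x))$ of the single-law frames in a pattern for $(x,x')$ add up to at least $(1+\eta)K$. Divergence is lower semicontinuous. We can therefore choose $\gamma$ so small that the sum remains at least $(1+\eta/2)K$ when each term is replaced by its infimum over the $\gamma$-ball around $\mu$.

We use Sanov's bound [19]: the empirical law of $k$ i.i.d. draws from a law $\nu$ on $\mathcal Y$ lies in a set $E$ with probability at most $(k+1)^{|\mathcal Y|}\exp(-k\inf_{\mu\in E}\mathrm{KL}(\mu\|\nu))$. Apply it to the odd and even stages of each slot. The signals $Y_{t,i}(x,a^\star(x))$ then form a given pattern for a jump from $x$, at a given position, with probability at most

$$
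L^{O(1)}e^{-(1+\eta/2)K\ell}=O(\varepsilon^{1+\eta/3}). \tag{6}
$$

A frame is atypical with probability $O(\varepsilon^c)$ for some $c>0$. Choose $F\ge2S$ with $cF\ge2$, and put $M=(NF+1)(2S+1)$. A cycle is then atypical with probability $O(\varepsilon^{c'})$ for some $c'>0$.

Call a cycle *safe* if it has at most $F$ atypical frames and no occurrence of the kind counted in (6) ends in it. A cycle is unsafe with probability $O(\varepsilon^{1+\eta/3})$. Every pattern for a jump from $x$ contains a frame whose law is not $\nu_i(x)$. Hence the second of two consecutive typical cycles is safe.

Say that the network is *at rest* if all nodes are idle, all estimates equal the current state $x$, and all stored frames were produced under $(x,a^\star(x))$.

**Claim 1.** *A safe cycle without a jump that starts at rest has no loss and ends at rest.*

No pattern is found in such a cycle. For each node, at most $F$ frames are not calm and at most $F$ are unbalanced. So all nodes remain idle.

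**Claim 2.** *A typical cycle without a jump ends at rest, whatever its initial configuration.*

If some node complains, apply (T2). Otherwise, at most $NF$ watch frames fail to be calm for all nodes. By the choice of $M$, some $2S$ consecutive watch frames are calm for all nodes. By (T1) and A4, all estimates are correct in these frames. At their end the network is at rest. All remaining frames match $\nu_i(x)$ and are balanced, so nothing is triggered.

**Claim 3.** *Suppose that four consecutive cycles are typical and contain a single jump $(x,x')$, which occurs in the third. Then the total loss in the last two cycles is at most*

$$
L\big[(1+\eta)(C(x,x')+\eta)+\eta\big]+O(1). \tag{7}
$$

By Claims 2 and 1, the network is at rest during the second cycle, and it remains so until the jump. Let $f$ be the index of the frame containing the jump. We make no assumption on the signals in frame $f$, and (T1) applies to all other frames.

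Call a frame *mixed* for a node if its first two slots match different elements of $\mathcal M_i$. By A2, the pattern of a non-initiator contains two consecutive mixed frames. We now follow the play frame by frame.

*Before the announcement.* Only frame $f$ can be mixed, so no non-initiator pattern is found. Consider an initiator pattern of a node $j$ for another jump $(x,x'')$. It needs at least two frames matching $\Gamma_j(x'',a^0)$. This law differs from $\nu_j(x)$, and by A5 it differs from $\Gamma_j(x',a^0)$. So this pattern is not found either.

The pattern of $i_0$ for $(x,x')$ is first completed at frame $f+n_1$ or $f+n_1+1$. In both cases the last $n_1$ frames come after $f$, and they serve as the first segment of the script. The announcement follows.

*From the announcement on.* Let $j\ne i_0$ be a node that is still idle. The two announcement frames are mixed for it, and they are its only two consecutive mixed frames.

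An initiator pattern is longer than any script. If one ended now, it would either end with a mixed frame or contain both announcement frames. Both are impossible, since its only arbitrary frame is not its last.

A non-initiator pattern can be found only if its announcement is aligned with the true one. By A2, the bits of all nodes other than $j$ must then agree, slot by slot, with the true ones. This identifies the initiator and the name $x'$. Node $j$ therefore finds only the correct pattern, and finds it exactly at its entry point.

The script is thus played as written. From frame $f$ to its end there are at most $S+2\le F$ frames, and all other frames are calm and balanced. So nobody complains or meets. All nodes finish together, within the fourth cycle at the latest, and the network then remains at rest in state $x'$.

The loss is at most $\ell\big[\sum_rn_r\Delta(x',a^r)+4\Delta_{\max}\big]$. This gives (7).

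**Accounting.** Fix an integer $H\ge3$ with $c'H\ge2$. For a cycle $k>H$, examine cycles $k-H,\dots,k+1$, which together last $O(L)$ stages. There are four cases.

1. *They contain no jump.* By Claims 1 and 2, cycle $k$ has a loss only if the $H$ preceding cycles are all atypical or one of the examined cycles is unsafe. This has probability $O(\varepsilon^2+\varepsilon^{1+\eta/3})$.
2. *They contain at least two jumps.* This has probability $O(\varepsilon^2L^2)$.
3. *They contain one jump and an atypical cycle.* The tables are independent of the state, so this has probability $O(\varepsilon^{1+c'}L)$.
4. *They contain one jump and are all typical.* If the jump is in cycle $k-1$ or $k$, Claim 3 covers the loss of cycle $k$. Otherwise Claims 2 and 1 show that cycle $k$ has no loss.

The first three cases contribute $o(\varepsilon L)$ per stage. In the fourth, each jump is charged at most (7) in total, and the jump $(x,x')$ occurs at rate $\varepsilon\pi(x)q(x,x')$. Hence

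$$
\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon L}\le C+O(\eta).
$$

Letting $\eta\to0$ and using part (i) completes the proof. The strategies are deterministic and use only a periodic clock and finite memory. ∎

## Appendix C: Proof of Theorem 2

Put $d=\lceil\varepsilon^{-1/2}\rceil$.

**Lower bound in (i).** Let $(x,x')$ be a blind jump. Use the notation of Appendix A with $n=2d$ and $x(t)=x$. Again $\kappa\to1$.

With probability at least $\kappa d\varepsilon q(x,x')$, the window contains exactly one jump, which leads to $x'$ and occurs in the first $d$ stages. Fix such a state trajectory, and draw signals as if $a^\star(x)$ were played throughout. No node feels the jump, so the sequence of each Node $i$ has law $\nu_i(x)^{\otimes n}$.

A departure occurs only if one of these sequences lies in the corresponding set $B_i$. By (3), this has probability at most $Np_t$. Without a departure, the loss is at least $d\Delta_{\min}$. Adding the loss from windows without a jump, the expected loss in the window is at least

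$$
\kappa\Delta_{\min}\big[p_t+q(x,x')\,\varepsilon d^2(1-Np_t)^+\big]\ \ge\ \kappa\Delta_{\min}\min\{1/N,\ q(x,x')\}.
$$

Summing over disjoint windows, each of which starts from $x$ with probability $\pi(x)$, gives $R(\varepsilon)=\Omega(1/d)$.

**Upper bound in (i).** Divide time into epochs of $\lceil L\rceil$ periods, each of $d$ stages. The first period of an epoch starts with a meeting of all nodes, of length $O(L)$ and error probability at most $\varepsilon^2$. Every later period starts with a *check*. The nodes are idle at all other times.

A check has rounds $r=r_0,\dots,r_1$, and round $r$ consists of $2^r$ probes. Node $i$ *passes* a round if its empirical law is within $\gamma'$ of $\psi_i(z)$ for some $z\ne\hat x_i$. A node that does not pass becomes idle. A node that passes round $r_1$ adopts $z$.

Only finitely many laws of a probe can arise, over all constant states, estimates and sets of participants. Take $\gamma'$ smaller than a third of the least distance between distinct ones. In a constant state, some participant's empirical law in round $r$ is off by more than $\gamma'$ with conditional probability at most $c_1e^{-c_22^r}$, for constants $c_1,c_2>0$. Choose a constant $r_0$ for which these bounds sum to at most $1/2$. Choose $r_1$ with $2^{r_1}=O(L)$ for which the last bound is at most $\varepsilon^2$.

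By Lemma 1, a check without a jump that starts from a common estimate has three properties.

- If the estimate is correct, passing round $r$ requires such a deviation. The expected loss is therefore $O\big(2^{r_0}+\sum_r2^re^{-c_22^r}\big)=O(1)$.
- If the estimate is wrong, all nodes correct it with probability at least $1/2$.
- Except with probability $\varepsilon^2$, either all nodes adopt the true state or none changes its estimate. Indeed, by Lemma 1(b), a last round with a missing participant is not passed.

Declare an epoch bad if it contains two jumps, a jump during the time reserved for a meeting or a check, or one of the errors of probability $\varepsilon^2$. This has probability $O(\varepsilon L^2)$.

Outside bad epochs, the meeting and the checks made with a correct estimate cost $O(L)$ per epoch in expectation. A jump occurs with probability $O(\varepsilon dL)$. It is corrected after $O(1)$ periods on average, at cost $O(d)$. The loss per stage is thus

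$$
O\big(1/d+\varepsilon d+\varepsilon L^2\big)=O(\sqrt\varepsilon).
$$

**Upper bound in (ii).** Use the repair cycle without scripts, with $M=2$ and $F=1$. Take $\ell=\Theta(L)$ so large that a cycle is atypical with probability at most $\varepsilon^2$. Group the cycles into epochs of $\lceil1/(\varepsilon\ell)\rceil$ cycles. In the first cycle of each epoch, all nodes complain.

Call an epoch good if all its cycles are typical, its first cycle has no jump, and no two jumps fall in the same cycle or in consecutive cycles. An epoch fails to be good with probability $O(\varepsilon L)$.

Say that a common estimate $\hat x$ *covers* the state $x$ if $a^\star(x)=a^\star(\hat x)$ and $\nu_i(x)=\nu_i(\hat x)$ for all $i$. In a good epoch, the first cycle ends with a covered state, by (T2). While the state is covered and constant, nothing is triggered and there is no loss. Consider a jump from a covered state.

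- *No node feels it.* The jump is not blind, so the new state is covered too. Only the frame of the jump can be unbalanced or not calm, and one such frame triggers nothing.
- *Some node feels it.* If a node complains in the same cycle, the jump was in the watch phase, and (T2) applies. Otherwise nobody meets in that cycle, since at most one frame is unbalanced. A node that feels the jump then complains in the next cycle, and (T2) applies there.

A good epoch therefore costs $O(L)$ for its first cycle and $O(L)$ per jump. Together with the other epochs, this gives $R(\varepsilon)=O(\varepsilon L)$.

**Exactness in (ii).** If $C>0$, apply Theorem 1(i). Suppose now that all marginals have full support and that $a^\star$ is not constant. By irreducibility, some jump changes $a^\star$. Every cascade for this jump plays $a^0=a^\star(x)$ for a time of at least $1/\max_iD_i(a^0)>0$, at a positive cost. Hence $C>0$. ∎
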